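# Confidence Sets for Stochastic Discrete Optimization Calibrated by Their Own Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

**Purpose** - We ask how much a confidence set for the solutions of a stochastic discrete optimization problem must pay for multiplicity when the number $m$ of alternatives far exceeds the sample size $n$.

**Design/methodology/approach** - The sets are built from paired $t$-statistics. Their critical values depend on the size of the reported set, not on $m$. The sample is not split and no covariance matrix is inverted or regularized.

**Findings** - Under Gaussian sampling, the set contains all solutions with probability at least $1-\alpha$ for every $m$, every $n\ge2$ and every unknown covariance under which paired differences have positive variance. This holds asymptotically for non-Gaussian data if the standardized differences are bounded and $\log(mn)\log^2(2s)=o(n)$, where $s$ is the number of solutions. In a two-level equicorrelated Gaussian design with $\log m=o(n)$, the set attains the sharp threshold for recovering the solution set. If the solution is unique, the range model confidence set needs at least five times as many observations in that design. For Gaussian data, the size of the set can also be replaced by a covering number of its correlation structure.

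**Research limitations/implications** - The covering-number version covers each solution separately, has an unspecified absolute constant, and adds an error $m^2e^{-n/4}$. Heavy tails are not treated.

**Practical implications** - Under Gaussian sampling, as the error probability tends to zero and the sample size grows, certifying a unique optimum takes asymptotically no more observations than the sample average approximation needs to find it.

**Originality/Value** - Alternatives outside the reported set need no multiplicity correction, however many they are.

**Keywords:** Stochastic discrete optimization; Sample average approximation; Confidence set; Multiple comparisons; Isoperimetry

## 1 Introduction

The sample average approximation (SAA) minimizes an expectation $\mu_i=\mathbb EX(i)$ over a finite set $\mathcal M^0$ by minimizing a sample mean (Kleywegt *et al.*, 2002). The same random draws are used for all alternatives, so the sample means are dependent. In combinatorial problems, $m=|\mathcal M^0|$ is enormous.

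Martinoli, Seri and Tonati (2026) ask for a confidence set that contains the whole solution set in this situation. They combine the model confidence set (MCS) of Hansen *et al.* (2011) with Wald tests and shrinkage estimators. Their guarantee is asymptotic, for fixed $m$ and a fixed distribution. With $m=250$ and $n=20$, their simulations show coverage as low as $0.25$ at the nominal level $0.95$. They leave open the coverage in finite samples and a construction from $t$-statistics.

The usual procedures based on $t$-statistics start from a critical value calibrated on all $m$ alternatives. Localized methods (Koltchinskii, 2006; Zrnic and Fithian, 2022, 2024) discount the alternatives that look poor, but these still enter the bound through their estimated gaps or through a screening threshold. Kim and Ramdas (2025) obtain validity in any dimension, under weak moment conditions, by splitting the sample.

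We show that the alternatives left out of the set can be ignored altogether. Suppose that one alternative beats all but $K-1$ of the others in paired $t$-tests at level $\alpha/(14K^2)$, where $K$ is a power of two that may be chosen after seeing the data. Then report the at most $K$ alternatives that remain. For Gaussian data this rule covers the whole solution set with probability at least $1-\alpha$ in finite samples (Theorem 1). We extend it to bounded non-Gaussian differences (Theorem 3). We then replace $K$ by a covering number, with the restrictions listed in the abstract (Theorem 4). Theorems 6 and 7 measure the efficiency of the rule under Gaussian sampling.

The closest earlier work is on rank verification. Gutmann and Maymin (1987) showed that an unadjusted two-sided test against the runner-up verifies the winner. Hung and Fithian (2019), Goldwasser *et al.* (2025) and Sood (2025) extended this, the last to Gaussian vectors with any known covariance. These tests need a significant gap at a prescribed rank and otherwise return nothing. Our rule needs no such gap, and its case $K=1$ is their test with estimated variances. A related idea appears in arXiv:2612.38403 (2026), which bounds an effective multiplicity in the Gaussian winner's curse problem, under a condition on the covariance, with thresholds free of the dimension.

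Sections 2 and 3 give the notation and the framework. Section 4 constructs the sets and Section 5 studies their efficiency. Section 6 concludes, and Section 7 contains the proofs.

## 2 Notation

The standard normal density and upper tail are $\phi$ and $\bar\Phi$. We set $\nu=n-1$, and $t_\nu$ is a Student variable with $\nu$ degrees of freedom. The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the cardinality of a set. The uniform probability on the unit sphere $\mathbb S\subset\mathbb R^n$ is $\mathsf U$, and $P_\omega$ is the projection orthogonal to $\omega\in\mathbb S$. The letter $C$ denotes absolute constants that may change from line to line. The index $K$ always runs over the powers of two $1,2,4,\dots$ that are smaller than $2m$.

## 3 The Context

### 3.1 *Definitions*

Let $m\ge2$, $\mathcal M^\star=\arg\min_i\mu_i$, $s=|\mathcal M^\star|$, $\mu_\star=\min_i\mu_i$ and $0<\alpha<1$. As in Martinoli *et al.* (2026), a random set is a *level-$\alpha$ confidence set* if it contains each given solution with probability at least $1-\alpha$. It is a *strong* one if it contains all of $\mathcal M^\star$ with that probability.

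### 3.2 *Estimation*

We observe vectors $\mathbf x_k=(X_k(i))_{i\in\mathcal M^0}$ for $k=1,\dots,n$, with $n\ge2$. We always assume A1, and add either A2 or A3.

**A1** The $\mathbf x_k$ are independent and identically distributed with mean $(\mu_i)$. For $i\ne j$, the variance $\sigma_{ij}^2$ of $X(i)-X(j)$ is finite and positive.

**A2** The $\mathbf x_k$ are Gaussian. Their covariance may be singular.

**A3** For all $i\neq j$, $|X(i)-X(j)-\mu_i+\mu_j|\le B\sigma_{ij}$ almost surely.

Let $\hat\mu_i$ be the sample means. Let $\hat\sigma^2_{ij}$ be the sample variance of the differences, with divisor $\nu$. Define

$$T_{ij}=\frac{\sqrt n(\hat\mu_i-\hat\mu_j)}{\hat\sigma_{ij}},\qquad T^\circ_{ij}=\frac{\sqrt n(\hat\mu_i-\hat\mu_j-\mu_i+\mu_j)}{\hat\sigma_{ij}}.$$

A ratio with zero denominator is $+\infty$, $0$ or $-\infty$ according to the sign of its numerator. The centered statistic $T^\circ_{ij}$ is used only in proofs. Note that $T_{ij}\le T^\circ_{ij}$ when $i\in\mathcal M^\star$.

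## 4 The Construction of Confidence Sets

### 4.1 *The Rule*

Let $\mathcal C(j,c)=\{i:T_{ij}\le c\}$ be the set of alternatives that $j$ does not beat by more than $c$ standard errors. Given levels $\alpha_K\in[0,1]$, define $c_K$ by $2\mathbb P\{t_\nu>c_K\}=\alpha_K$. Call $(j,K)$ a *certificate* if $|\mathcal C(j,c_K)|\le K$, and set

$$\widehat{\mathcal C}=\bigcap_{(j,K)\text{ a certificate}}\mathcal C(j,c_K).$$

This set contains every SAA solution. Using only some of the certificates, such as those in which $j$ is an SAA solution, gives a larger set with the same coverage guarantee. The *default levels* are

$$\alpha_K=\frac{\alpha}{14K^2}.$$

For $\alpha=0.05$ and large $n$, they give $c_1\approx2.91$, $c_4\approx3.69$ and $c_{16}\approx4.34$, whatever $m$ is. The Bonferroni value for all pairs among $2^{100}$ alternatives is about $16.6$.

### 4.2 *The Case of Gaussian Sampling*

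**Theorem 1.** *Under A1 and A2, the following hold for all $m$ and $n\ge2$.*

*(i) For any levels,*

$$\mathbb P\{\mathcal M^\star\not\subseteq\widehat{\mathcal C}\}\le\alpha_1+e\sum_{K\ge2}\frac{sK\alpha_K}{\max\{1,s-K\}}.$$

*(ii) With the default levels, $\widehat{\mathcal C}$ is a strong level-$\alpha$ confidence set.*

*(iii) With the default levels, with probability at least $1-\alpha/2$, every certificate $(j,K)$ satisfies*

$$\mu_j-\mu_\star\le\max_{i\in\mathcal C(j,c_K)}\left\{\hat\mu_j-\hat\mu_i+c_K\hat\sigma_{ij}/\sqrt n\right\}.$$

**Remark 2.** (i) The exponent $2$ in the default levels cannot be lowered. Take $m=K$ independent tied alternatives with equal variances and $\log m=o(n)$. Every $(j,K)$ is then a certificate, and $\max_{ij}T_{ij}=(2+o_{\mathbb P}(1))\sqrt{\log m}$. Levels of order $K^{-\gamma}$ give $c_K\sim\sqrt{2\gamma\log m}$, so the coverage tends to zero if $\gamma<2$.

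(ii) The constant $14$ is not optimized. For moderate $m$, a step-down procedure can give a smaller set.

### 4.3 *The Case of Non-Gaussian Sampling*

The next result does not approximate the joint law of the sample means by a Gaussian law. This allows $\log m$ to be almost as large as $n$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Assume A1 and A3, and suppose that $\delta:=B\sqrt{\log(mn/\alpha)/n}\le1/C$. Then, with the default levels,*

$$\mathbb P\{\mathcal M^\star\not\subseteq\widehat{\mathcal C}\}\le\alpha\,(2s/\alpha)^{C\delta}.$$

For fixed $B$ and $\alpha$, strong coverage therefore holds asymptotically and uniformly when $\log(mn)\log^2(2s)=o(n)$. If $s$ is bounded, $\log m=o(n)$ is enough.

### 4.4 *The Case of Many Similar Alternatives*

Under common sampling, the near-optimal alternatives may be numerous and yet strongly correlated. Counting them is then wasteful.

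Let $\hat\jmath$ be the SAA solution, which is almost surely unique under A2. For $l\ne\hat\jmath$, center the vector $(X_k(l)-X_k(\hat\jmath))_{k\le n}$ and scale it to unit length. Call the result $\mathbf r_l$; the inner products of these vectors are sample correlations. Let $N(c)\ge1$ be the least number of balls of radius $1/8$ that cover

$$\{\mathbf r_l:l\in\mathcal C(\hat\jmath,c),\ l\ne\hat\jmath\}.$$

**Theorem 4.** *There is an absolute constant $\kappa$ with the following property. Put $c'_d=\kappa\sqrt{d+\log(1/\alpha)}$, and let $\hat d$ be the least integer $d\ge1$ such that $N(c_d')\le e^d$. Under A1 and A2, every $i\in\mathcal M^\star$ satisfies*

$$\mathbb P\{i\in\mathcal C(\hat\jmath,c'_{\hat d})\}\ge1-\alpha-m^2e^{-n/4}.$$

**Remark 5.** If the vectors $\mathbf r_l$ of the near-optimal alternatives lie close to a subspace of dimension $q$, then $\log N(c)\le Cq$, however many they are. Only one empirical level set is examined. Localization by peeling, in contrast, must also control every larger level set (Koltchinskii, 2006). Theorem 4 gives strong coverage when the solution is unique; we do not claim strong coverage otherwise.

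## 5 The Cost of Confidence

We use the default levels throughout this section. The first result compares $\widehat{\mathcal C}$ with the SAA itself, for any covariance.

**Theorem 6.** *Assume A1 and A2. Let $i^\star\in\mathcal M^\star$, and let $\mathcal N\ni i^\star$ have at most $K$ elements. Suppose that, with $n_0$ observations,*

$$\mathbb P\{\hat\mu_l>\hat\mu_{i^\star}\text{ for all }l\notin\mathcal N\}\ge1-\beta,\qquad0<\beta<1/2.$$

*Put $z=\bar\Phi^{-1}(\beta)$ and $t=\sqrt{2\log(1/\beta)}$. Then $\mathbb P\{\widehat{\mathcal C}\subseteq\mathcal N\}\ge1-2\beta$ for any sample size $n$ such that*

$$\sqrt{\frac n{n_0}}\ge1+\frac{c_K}z+\frac{c_K}{\sqrt\nu}\left(1+\frac{1+t}z\right).$$

Take $\mathcal N=\{i^\star\}$. Then $n_0$ is a sample size at which the SAA finds the unique optimum with probability at least $1-\beta$. As $\beta\to0$ and $n_0\to\infty$, the required ratio $n/n_0$ tends to one, uniformly in $m$ and in the covariance.

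The second result uses the equicorrelated noise of the experiments in Martinoli *et al.* (2026):

$$X_k(i)=\mu_i+a\xi_k+b\xi_{ik},$$

where $b>0$ and the $\xi$'s are independent standard normal variables. We compare $\widehat{\mathcal C}$ with the range MCS for known $b$. That procedure removes the largest sample mean for as long as the level-$\alpha$ range test rejects equality of the remaining means.

**Theorem 7.** *In this design, let $s$ of the means equal $0$ and the others equal $rb\sqrt{2\log m/n}$, with $r>0$ fixed. Suppose that $m\to\infty$, $\log m=o(n)$ and $\log s/\log m\to\rho\in[0,1)$.*

*(i) If $r>1+\sqrt\rho$, then $\liminf\mathbb P\{\widehat{\mathcal C}=\mathcal M^\star\}\ge1-\alpha$.*

*(ii) If $r<1+\sqrt\rho$, then every estimator recovers $\mathcal M^\star$ with probability tending to zero, on average over the positions of $\mathcal M^\star$. This holds even if $s$, $r$, $a$ and $b$ are known.*

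*(iii) If $s=1$ and $1<r<\sqrt5$, then with probability tending to one $\widehat{\mathcal C}=\mathcal M^\star$, while the range MCS has at least $m^{4/5}$ elements.*

Part (ii) is the familiar boundary for exact support recovery (see Butucea *et al.*, 2018). The new point is that it is attained by a set with strong coverage under every covariance. Since $r^2$ is proportional to $n$ for a given gap between the means, part (iii) amounts to a factor of at least five in sample size.

## 6 Conclusions

A strong confidence set for the SAA needs a multiplicity correction only for the alternatives that it reports. Under Gaussian sampling this holds in finite samples with unknown covariance. In the design of Theorem 7, it costs nothing to first order. We have not determined whether Theorem 4 extends to strong coverage, or whether Theorem 3 extends to heavy tails.

## 7 Proofs

For $c\ge0$, define

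$$p(c)=\max\sum_{j\in R}\mathbb P\left\{T_{lj}>c\text{ for all }l\in R\setminus\{j\},\ \ T^\circ_{i(j)j}>c\right\}.$$

The maximum is over subsets $R\subseteq\mathcal M^0$ and maps $i(\cdot)$ with $i(j)\ne j$. The first lemma reduces coverage to bounds on $p$ by the random sampling method of Clarkson and Shor (1989).

**Lemma 8.** *Assume A1. Let $A_{iK}$ be the event that some certificate $(j,K)$ with $j\ne i$ has $T^\circ_{ij}>c_K$. Then $\mathbb P(A_{iK})\le eKp(c_K)$, and*

$$\mathbb P\{\mathcal M^\star\not\subseteq\widehat{\mathcal C}\}\le p(c_1)+e\sum_{K\ge2}\frac{sKp(c_K)}{\max\{1,s-K\}}.$$

*Proof.* Independently of the data, include each alternative in $R$ with probability $1/K$, independently of the others. Suppose that $(j,K)$ is a certificate with $T_{ij}^\circ>c_K$. The conditional probability that $R\cap\mathcal C(j,c_K)=\{j\}$ is at least

$$K^{-1}(1-1/K)^{K-1}\ge1/(eK).$$

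When this happens, the $j$-th event in the definition of $p(c_K)$ occurs with $i(j)=i$. Summing over $j\neq i$ and taking expectations gives the first claim.

If a certificate $(j,K)$ excludes a solution, it excludes at least $\max\{1,s-K\}$ solutions, and $A_{iK}$ holds for each of them. Markov's inequality gives the terms with $K\ge2$. For $K=1$, take $R=\mathcal M^0$, and let $i(j)$ be a solution other than $j$ whenever there is one. QED

We also need the bound

$$\sum_K\frac{s}{K\max\{1,s-K\}}\le5.\tag{1}$$

For $s=1$ the sum is at most $2$. Otherwise write $s=K_0+h$, with $K_0$ a power of two and $1\le h\le K_0$. The terms with $K>K_0$ add up to at most $1+h/K_0$. The other terms equal $1/K+1/(s-K)$, and add up to at most $(2-1/K_0)+1/h+(2/K_0)\log_2K_0$. Since $h/K_0+1/h\le1+1/K_0$ and $2\log_2K_0\le K_0$, (1) follows.

**A spherical representation.** Under A2, the $n\times m$ matrix of errors has the same law after multiplication on the left by an independent Haar orthogonal matrix. Condition on the columns $\mathbf a_i\in\mathbb R^n$ of the unrotated matrix, which are almost surely distinct. Then, with $\omega\sim\mathsf U$,

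$$\sqrt n\,\hat\mu_i=y_i(\omega):=\sqrt n\,\mu_i+\langle\mathbf a_i,\omega\rangle,\qquad\sqrt\nu\,\hat\sigma_{ij}=|P_\omega(\mathbf a_i-\mathbf a_j)|.\tag{2}$$

The centered data columns are the images of the vectors $P_\omega\mathbf a_i$ under one isometry.

Let $F(r)$ be the measure of a spherical cap of geodesic radius $r$. It is log-concave, because its density is proportional to $\sin^{n-2}r$. Hence $F(r)/F(r+t)$ is nondecreasing in $r$ for each $t\geq0$.

**Lemma 9.** *Under A1 and A2, $p(c)\le2\mathbb P\{t_\nu>c\}$.*

*Proof.* Use (2), and put $\varphi=\arctan(c/\sqrt\nu)$. For an ordered pair $(l,j)$, let

$$\mathbf b=\mathbf a_l-\mathbf a_j,\qquad\theta=\sqrt n(\mu_l-\mu_j)/|\mathbf b|,\qquad\psi(\omega)=\arcsin(\langle\mathbf b,\omega\rangle/|\mathbf b|).$$

Then $T_{lj}>c$ is equivalent to $\sin(\psi-\varphi)>-\theta\cos\varphi$, and $T^\circ_{lj}>c$ is equivalent to $\psi>\varphi$.

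Write $j\succ l$ at $\omega$ if either $\theta>1$, or $|\theta|\le1$ and $\sin\psi(\omega)>-\theta\cos\varphi$. The relations $j\succ l$ and $l\succ j$ cannot both hold. So the sets

$$O_j=\{\omega:j\succ l\text{ for all }l\in R\setminus\{j\}\},\qquad j\in R,$$

are disjoint.

We claim that if $T_{lj}>c$ at $\omega$, then $j\succ l$ at every $\omega'$ within geodesic distance $\varphi$ of $\omega$. Since $T_{lj}>0$, we have $\theta>-1$. The case $\theta>1$ is immediate, so let $|\theta|\le1$. If $\psi(\omega)-\varphi$ were below $-\pi/2$, its sine would be at most $-\cos\varphi\le-\theta\cos\varphi$, contradicting $T_{lj}>c$. Thus $\psi(\omega)-\varphi>\arcsin(-\theta\cos\varphi)$. As $\psi(\omega')\ge\psi(\omega)-\varphi$, the claim follows.

Let $E_j$ be the $j$-th event in the definition of $p(c)$. By the claim, $O_j$ contains the $\varphi$-neighborhood of $E_j$. Take polar coordinates whose pole is in the direction of $\mathbf a_{i(j)}-\mathbf a_j$. On a meridian that meets $E_j$, let $r$ be the supremum of the colatitudes of the points of $E_j$, so that $r\le\pi/2-\varphi$.

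On this meridian, $E_j$ has conditional mass at most $F(r)$, and $O_j\setminus E_j$ contains the colatitudes in $(r,r+\varphi)$. The ratio of the conditional masses of $E_j$ and $O_j$ is therefore at most

$$\frac{F(r)}{F(r+\varphi)}\le\frac{F(\pi/2-\varphi)}{F(\pi/2)}=2\mathbb P\{t_\nu>c\}.$$

Integrate over the meridians, and use $\sum_j\mathsf U(O_j)\le1$. QED

The last step is a spherical version of the conditioning on a line used in rank verification (Hung and Fithian, 2019; Sood, 2025).

*Proof of Theorem 1.* Part (i) follows from Lemmas 8 and 9. By (1), the bound in (i) is at most $5e\alpha/14<\alpha$ for the default levels, which proves (ii).

For (iii), fix $i\in\mathcal M^\star$. The union of the events $A_{iK}$ has probability at most $2e\alpha/14<\alpha/2$. Outside this union, every certificate satisfies $T_{ij}\le T^\circ_{ij}\le c_K$. So $i\in\mathcal C(j,c_K)$, and $T^\circ_{ij}\le c_K$ rearranges to the stated bound. QED

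The next proof combines Stein's exchangeable pairs with the one-sided increments of the Efron–Stein inequality (see Boucheron *et al.*, 2013).

**Lemma 10.** *Assume A1 and A3, and let $L=\log(mn/\alpha)$. If $\delta$ is below a small absolute constant and $0\le c\le2\sqrt L$, then*

$$p(c)\le2\bar\Phi(c)^{1-C\delta}+Ce^{-9L}.$$

*Proof.* For an ordered pair $(l,j)$, let

$$\xi_k=\frac{X_k(l)-X_k(j)-\mu_l+\mu_j}{\sigma_{lj}\sqrt n},\qquad\text{so that}\qquad|\xi_k|\le b:=B/\sqrt n.$$

Let $\xi'_k$ be computed from an independent copy $\mathbf x_k'$, and let $\mathbb E'$ integrate over the copies. The sums $\sum_k\xi_k^2$ and $\sum_k\mathbb E'(\xi_k'-\xi_k)_+^2$ have mean $1$, and their terms lie in $[0,4b^2]$.

Apply Bernstein's inequality to these sums and Hoeffding's inequality to $\sum_k\xi_k$. We obtain an event $\mathcal G$, with $\mathbb P(\mathcal G^c)\le\eta:=Cm^2e^{-12L}$, on which every ordered pair satisfies

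$$\left|\hat\sigma_{lj}/\sigma_{lj}-1\right|\le C\delta,\qquad\Big|\sum_k\mathbb E'(\xi_k'-\xi_k)_+^2-1\Big|\le C\delta.\tag{3}$$

Adding the second bound for $(l,j)$ and for $(j,l)$ gives $\sum_k\mathbb E'(\xi_k'-\xi_k)^2=2+O(\delta)$ on $\mathcal G$. Off $\mathcal G$, these sums are at most $4B^2$.

Fix $R$, $i(\cdot)$ and $j\in R$. Let $S=\sum_k\xi_k$ for the pair $(i(j),j)$, and put

$$h=\min\Big\{S,\ \min_{l\in R\setminus\{j\}}\sqrt n(\hat\mu_l-\hat\mu_j)/\sigma_{lj}\Big\},\qquad G(t)=\mathbb P\{h>t\}.$$

The events $\{h>0\}$ for different $j$ are disjoint.

Let $\Delta_k$ denote the change caused by replacing $\mathbf x_k$ with $\mathbf x_k'$. Then $|\Delta_kh|\le2b$. Moreover $(\Delta_kh)_+\le(\xi_k'-\xi_k)_+$ for the pair that attains the minimum in $h$, and this pair depends only on the original sample.

*Step 1: a Stein inequality.* Let $M=\bar\Phi/\phi$, so that $M(t)=\int_0^\infty e^{-tx-x^2/2}dx$. On $[0,\infty)$, $M$ is decreasing, and

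$$tM-M'=1,\qquad|M'|\le1,\qquad|M''|\le2,\qquad|M'/M|\le1,\qquad1/M\le t+1.$$

Let $\gamma=1-C_1\delta$, with $C_1$ chosen below, and let $g=\bar\Phi^{-\gamma}$. For $v\in[2b,c]$, define

$$\Psi(t)=g\big(\min\{\max\{t,2b\},v\}\big)-g(2b).$$

Exchangeability gives

$$\mathbb E[SM(S)\Psi(h)]=\tfrac12\sum_k\mathbb E\big[\Delta_kS\,\bar\Psi_k\,\Delta_kM(S)\big]+\tfrac12\sum_k\mathbb E\big[\Delta_kS\,\bar M_k\,\Delta_k\Psi(h)\big].\tag{4}$$

Here $\bar\Psi_k$ and $\bar M_k$ are the averages of $\Psi(h)$ and $M(S)$ over the two samples. Whenever a term is nonzero, $h$ and $S$ are positive in both samples.

In the first sum, symmetry allows us to replace $\bar\Psi_k$ by $\Psi(h)$. Also $\Delta_kS\,\Delta_kM(S)=(\Delta_kS)^2(M'(S)+O(b))$. By (3), the first term of (4) equals

$$\mathbb E[M'(S)\Psi(h)]+O(\delta)\,\mathbb E\Psi(h)+O(B^2\eta\,g(c)).$$

For the second sum, put $w_k=\bar M_k\Delta_k\Psi(h)/\Delta_kh$, with $w_k=0$ if $\Delta_kh=0$. This weight is nonnegative and symmetric in the two samples. Since $2\Delta_kS\,\Delta_kh\le(\Delta_kS)^2+(\Delta_kh)^2$, the second term of (4) is at most

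$$\tfrac14\sum_k\mathbb E[w_k(\Delta_kS)^2]+\tfrac12\sum_k\mathbb E[w_k(\Delta_kh)_+^2].$$

We have $\Psi'=\gamma g/M$ on $(2b,v)$ and $\Psi'=0$ outside $[2b,v]$. Also $S\ge h$ in both samples, and $b(c+2)\le4\delta$. The bounds on $M$ therefore give

$$w_k\le\gamma(1+C\delta)\,g(h)\,\mathbf 1\{0<h<v+2b\}.$$

By (3), the second term of (4) is at most

$$\gamma(1+C\delta)\,\mathbb E[g(h);\,0<h<v+2b]+CB^2\eta\,g(c).$$

None of these constants depends on $C_1$. Using $tM-M'=1$ and taking $C_1$ large enough, we obtain

$$\mathbb E\Psi(h)\le\mathbb E[g(h);\,0<h<v+2b]+\eta',\qquad\eta':=CB^2\eta\,g(c).\tag{5}$$

*Step 2: a tail bound.* The left side of (5) equals

$$\mathbb E[g(h);\,2b<h\le v]+g(v)G(v)-g(2b)G(2b).$$

Cancel the common part. On the two remaining intervals, bound $g$ by its value at the right endpoint. Writing $Q=gG$, we get

$$Q(v+2b)\le g(2b)G(0)+\big(g(v+2b)-g(v)\big)G(v)+\eta'\le g(2b)G(0)+C\delta\,Q(v)+\eta'.$$

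For $0\le t\le4b$, we have $Q(t)\le g(4b)G(0)\le2(1+C\delta)G(0)$. Taking the supremum over $[0,c]$ yields $Q(c)\le2(1+C\delta)G(0)+2\eta'$. In other words,

$$G(c)\le2(1+C\delta)\,\bar\Phi(c)^\gamma\,G(0)+CB^2\eta.\tag{6}$$

*Step 3: studentization.* On $\mathcal G$, the $j$-th event in the definition of $p(c)$ implies $h>(1-C\delta)c$. Apply (6) at this threshold and sum over $j$. The terms $G(0)$ add up to at most one, and $mB^2\eta\le Ce^{-9L}$ because $B^2\le n$.

Finally, $\log(1/\bar\Phi(c))\ge\log2+c^2/2$. Hence both the change of threshold and the factor $1+C\delta$ can be absorbed into the exponent $1-C\delta$. QED

*Proof of Theorem 3.* Since $B\ge1$, the hypothesis forces $n$ to be large. The normal critical value $\bar\Phi^{-1}(\alpha_K/2)$ is at most $c_K$ and at most $2\sqrt L$. As $p$ is nonincreasing, Lemma 10 gives

$$p(c_K)\le\alpha_K(28K^2/\alpha)^{C\delta}+Ce^{-9L}.$$

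Insert this into Lemma 8, and use

$$(28K^2/\alpha)^{C\delta}\le(28s^2/\alpha)^{C\delta}\max\{1,K/s\}^{2C\delta}.$$

The last factor changes only the geometric tail of (1), and raises the bound there to $5+C\delta$. The error probability is thus at most

$$(5+C\delta)\frac{e\alpha}{14}(28s^2/\alpha)^{C\delta}+Cm^2e^{-9L}.$$

Since $5e<14$ and $e^{-L}=\alpha/(mn)$, the result follows after enlarging $C$. QED

Theorem 4 rests on the next lemma. It says that a vector field that takes few distinct values on every small ball cannot be strongly aligned with $\omega$.

We use two classical facts. Among sets of given measure, caps have the smallest $t$-neighborhoods (the Lévy–Schmidt isoperimetric inequality). For a unit vector $\mathbf e$ and $\varepsilon\ge0$, $\mathsf U\{\langle\mathbf e,\omega\rangle\ge\varepsilon\}\le e^{-n\varepsilon^2/2}$ (Ball, 1997, Lemma 2.2). Step 2 below adapts the region-growing argument of Leighton and Rao (1999). Step 3 is chaining by barycenters, as in the theory of majorizing measures (see Bednorz, 2006).

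**Lemma 11.** *Let $1\le D\le L\le nt^2/5$ with $t>0$. Let $E\subseteq\mathbb S$ be measurable, and let $\mathbf u$ be a measurable map from $E$ to the unit ball of $\mathbb R^n$ with finitely many values. Suppose that, for every open geodesic ball $\mathsf B$ of radius $t$ and every integer $k\ge0$, the set $\mathbf u(E\cap\mathsf B)$ is a union of at most $e^{D(k+1)}$ sets of diameter at most $2^{-k}$. Then*

$$\mathsf U\{\omega\in E:\sqrt n\,\langle\mathbf u(\omega),\omega\rangle>C\sqrt L\}\le4e^{-L}.$$

*Proof.* Let $\pi$ be the image under $\mathbf u$ of $\mathsf U$ restricted to $E$, and discard the values of zero mass. Let $\beta(\mathbf v,r)$ be the $\pi$-mass of the closed ball of radius $r$ around $\mathbf v$. Put

$$h_k(\mathbf v)=-\log\beta(\mathbf v,2^{-k}),\qquad H_k=AL(k+1)^4,$$

where $A$ is a large absolute integer.

*Step 1: small sets expand.* We show that if $\mathsf U(W)\le e^{-H_k}$, then the $t$-neighborhood of $W$ has measure at least $\Lambda_k\mathsf U(W)$, where

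$$\log\Lambda_k=\tfrac12L\sqrt A\,(k+1)^2.$$

By isoperimetry and the log-concavity of $F$, it suffices to consider a cap of measure $e^{-H_k}$. Write its radius as $\frac\pi2-z$, and let $f(x)=-\log F(\frac\pi2-x)$.

The function $f$ is convex and nondecreasing, with $f(0)\le1$ and $H_k=f(z)\ge nz^2/5$. Hence $t/z\ge\sqrt{L/H_k}$, and

$$f(z)-f(z-t)\ge(H_k-1)\min\{1,t/z\}\ge\tfrac12\sqrt{LH_k}=\log\Lambda_k.$$

*Step 2: the values of $\mathbf u$ are not too dispersed.* We show that

$$\pi\{\mathbf v:h_k(\mathbf v)>H_k\text{ for some }k\}\le e^{-L}.\tag{7}$$

For such a $\mathbf v$, take the largest $k$ with $h_k(\mathbf v)>H_k$. It exists because $h_k(\mathbf v)$ is bounded in $k$. Then $h_{k+2}(\mathbf v)\le qL$, where $q=A(k+3)^4$.

Put $\varepsilon=2^{-k-2}/q$. Among the $q$ radii $r=2^{-k-2}+p\varepsilon$ with $0\le p<q$, at least one satisfies

$$\beta(\mathbf v,r+\varepsilon)\le e^L\beta(\mathbf v,r).\tag{8}$$

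Fix $k$ and $r$. Let $V$ be the set of values that satisfy both (8) and $h_k>H_k$. For each value $\mathbf w$, define

$$f_{\mathbf w}(\omega)=\frac{\mathbf 1\{\omega\in E,\ \mathbf u(\omega)\in V,\ |\mathbf u(\omega)-\mathbf w|\le r\}}{\beta(\mathbf u(\omega),r)}.$$

Then $\iint f_{\mathbf w}\,d\mathsf U\,\pi(d\mathbf w)=\pi(V)$. Since $2r\le2^{-k}$, the set $\{f_{\mathbf w}>0\}$ has measure at most $e^{-H_k}$.

Let $f^t_{\mathbf w}(\omega)$ be the supremum of $f_{\mathbf w}$ over the ball $\mathsf B(\omega,t)$. Applying Step 1 to the level sets of $f_{\mathbf w}$ gives

$$\Lambda_k\,\pi(V)\le\iint f^t_{\mathbf w}(\omega)\,\pi(d\mathbf w)\,\mathsf U(d\omega).$$

For fixed $\omega$, split $V\cap\mathbf u(E\cap\mathsf B(\omega,t))$ into at most $e^{D(k+4+\log_2q)}$ pieces of diameter at most $\varepsilon$. In each piece, choose $\mathbf v$ minimizing $\beta(\cdot,r)$. That piece contributes at most

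$$\mathbf 1\{|\mathbf w-\mathbf v|\le r+\varepsilon\}/\beta(\mathbf v,r)$$

to $f^t_{\mathbf w}(\omega)$. By (8), the integral of this function against $\pi(d\mathbf w)$ is at most $e^L$. Hence

$$q\,\pi(V)\le\exp\left\{L\left(k+5+2\log_2q-\tfrac12\sqrt A(k+1)^2\right)\right\}\le e^{-L(k+2)}$$

for all $k$, if $A$ is large enough. Summing over the $q$ radii and over $k$ proves (7).

*Step 3: chaining.* Put $\mathbf x=\sqrt n\,\omega$, and define

$$Z_0=\int e^{\langle\mathbf x,\mathbf w\rangle^2/4}\,\pi(d\mathbf w),\qquad Z_1=\iint\exp\frac{\langle\mathbf x,\mathbf w-\mathbf w'\rangle^2}{4|\mathbf w-\mathbf w'|^2}\,\pi(d\mathbf w)\,\pi(d\mathbf w'),$$

with $0/0=0$. The even moments of a coordinate of $\mathbf x$ are at most those of a standard normal variable. So $\mathbb EZ_0$ and $\mathbb EZ_1$ are at most $\sqrt2$. Outside a set of measure $3e^{-L}$, both variables are at most $e^L$.

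Let $\bar{\mathbf v}_k$ be the barycenter of $\pi$ on the ball of radius $2^{-k}$ around $\mathbf v$. It equals $\mathbf v$ for large $k$. If $h_k(\mathbf v)\le H_k$ for all $k$, Jensen's inequality gives

$$|\langle\mathbf x,\bar{\mathbf v}_0\rangle|\le2\sqrt{H_0+L},\qquad|\langle\mathbf x,\bar{\mathbf v}_{k+1}-\bar{\mathbf v}_k\rangle|\le2^{2-k}\sqrt{2H_{k+1}+L}.$$

These bounds add up to at most $C\sqrt L$. Together with (7), this proves the lemma. QED

*Proof of Theorem 4.* Use the representation (2). Call $\omega$ *regular* if

$$|\mathbf a_l-\mathbf a_j|\le\sqrt2\,|P_\omega(\mathbf a_l-\mathbf a_j)|\quad\text{for all }l,j.$$

By the cap bound, the irregular points have measure at most $m^2e^{-n/4}$.

Fix $i\in\mathcal M^\star$ and $d\ge1$. Put $c=c'_d$, $\tau=c/\sqrt\nu$ and $t=\tau/8$. Let $E$ be the set of regular points at which $N(c)\le e^d$ and $i\notin\mathcal C(\hat\jmath,c)$.

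On $E$, the quantity $G(\omega)=y_i(\omega)-y_{\hat\jmath}(\omega)$ exceeds $\tau|\mathbf a_i-\mathbf a_{\hat\jmath}|/\sqrt2$. Define

$$e(\omega)=\lceil\log_2G(\omega)\rceil,\qquad\mathbf u(\omega)=\frac{\tau\,2^{-e(\omega)}}{\sqrt2}(\mathbf a_i-\mathbf a_{\hat\jmath}).$$

Then $|\mathbf u|\le1$, and $\mathbf u$ takes finitely many values. Since $i$ is optimal, $\langle\mathbf a_i-\mathbf a_{\hat\jmath},\omega\rangle\ge G(\omega)$. Therefore

$$\sqrt n\,\langle\mathbf u(\omega),\omega\rangle>c/3\quad\text{on }E.\tag{9}$$

We now check the hypothesis of Lemma 11. Let $\omega,\omega'\in E$ lie in a ball $\mathsf B$ of radius $t$, and let $j$ and $j'$ be their SAA solutions. First,

$$G(\omega')\ge G(\omega)-2t|\mathbf a_i-\mathbf a_j|\ge G(\omega)/2.$$

So $e(\cdot)$ takes at most two values on $E\cap\mathsf B$. Second, $y_{j'}(\omega')\le y_j(\omega')$ implies

$$y_{j'}(\omega)-y_j(\omega)\le2t|\mathbf a_{j'}-\mathbf a_j|\le\tau|P_\omega(\mathbf a_{j'}-\mathbf a_j)|.$$

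Thus $j'\in\mathcal C(j,c)$ at $\omega$.

Let $\Omega=\{\mathbf a_{\hat\jmath(\omega)}:\omega\in E\cap\mathsf B\}$. Consider a subset of $\Omega$ of diameter at most $r$, and pick a point $\mathbf a_{\hat\jmath(\omega)}$ in it. Every point of the subset can be written as

$$\mathbf a_{\hat\jmath(\omega)}+\lambda\mathbf e+\zeta\omega,\qquad0\le\lambda\le r,\quad|\zeta|\le r,$$

where the unit vector $\mathbf e$ lies in one of at most $e^d$ balls of radius $1/8$.

Classify the points by that ball and by intervals of length $r/8$ for $\lambda$ and $\zeta$. This splits the subset into at most $128e^d$ pieces of diameter at most $r/2$. Iterating, we see that $\mathbf u(E\cap\mathsf B)$ is a union of at most $2(128e^d)^{k+1}$ sets of diameter at most $2^{-k}$.

So Lemma 11 applies with $D=7d$ and $L=7d+\log(1/\alpha)$, provided $\kappa$ is large enough that $L\le c^2/320$ and $C\sqrt L\le c/3$. By (9), $\mathsf U(E)\le4\alpha e^{-7d}$. The sum of these bounds over $d$ is less than $\alpha$. QED

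*Proof of Theorem 6.* We may assume that $\mathcal N\ne\mathcal M^0$. For $l\notin\mathcal N$, put $\theta_l=\sqrt{n_0}(\mu_l-\mu_{i^\star})/\sigma_{li^\star}$. The hypothesis gives $\theta_l\ge z$. With $\lambda=\sqrt{n/n_0}$, we can write

$$T_{li^\star}=\sqrt\nu\,\frac{\lambda-\langle\mathbf g,\mathbf v_l\rangle}{|\mathbf Z\mathbf v_l|},\qquad|\mathbf v_l|=1/\theta_l\le1/z.$$

Here $\mathbf g$ is a standard Gaussian vector and $\mathbf Z$ is a standard Gaussian matrix with $\nu$ rows.

The hypothesis says that $\max_l\langle\mathbf g,\mathbf v_l\rangle<1$ with probability at least $1-\beta$. By Gaussian concentration, the mean of this maximum is at most $1+1/z$. The Chevet–Gordon inequality (Gordon, 1985) gives

$$\mathbb E\max_l|\mathbf Z\mathbf v_l|\le\sqrt\nu\max_l|\mathbf v_l|+\mathbb E\max_l\langle\mathbf g,\mathbf v_l\rangle.$$

By concentration again, with probability at least $1-\beta$,

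$$\max_l|\mathbf Z\mathbf v_l|\le\sqrt\nu/z+1+(1+t)/z.$$

On both events, $T_{li^\star}>c_K$ for all $l\notin\mathcal N$. Then $(i^\star,K)$ is a certificate, and $\mathcal C(i^\star,c_K)\subseteq\mathcal N$. QED

*Proof of Theorem 7.* Let $\ell=\sqrt{2\log m}$. After removing the common factor, the variables $Y_i=\sqrt n\,\hat\mu_i/b$ are independent normal variables with unit variance and mean $0$ or $r\ell$.

Up to terms $o_{\mathbb P}(\ell)$, the extreme values over $\mathcal M^\star$ are $\pm\sqrt\rho\,\ell$, and the minimum over its complement is $(r-1)\ell$. Since $\log m=o(n)$, we have $\hat\sigma_{ij}/(\sqrt2\,b)\to1$ in probability, uniformly over pairs.

(i) Let $K$ be the least power of two with $K\ge s$. Then $c_K\le(\sqrt{2\rho}+o(1))\ell$, again because $\log m=o(n)$. Let $j$ minimize $Y$ over $\mathcal M^\star$. Uniformly over $l\notin\mathcal M^\star$,

$$T_{lj}\ge\big(r-1+\sqrt\rho-o_{\mathbb P}(1)\big)\,\ell/\sqrt2.$$

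If $r>1+\sqrt\rho$, this exceeds $c_K$ with probability tending to one. Then $(j,K)$ is a certificate and $\widehat{\mathcal C}\subseteq\mathcal M^\star$. Theorem 1 gives the reverse inclusion with probability at least $1-\alpha$.

(ii) Under the uniform prior on sets of size $s$, the posterior probability of a set is a decreasing function of the sum of its sample means. The Bayes rule therefore selects the $s$ smallest sample means. It is correct only if the maximum over $\mathcal M^\star$ lies below the minimum over the complement. This event has vanishing probability when $\sqrt\rho>r-1$.

(iii) The set $\widehat{\mathcal C}$ is nonempty, so the proof of (i) gives $\mathbb P\{\widehat{\mathcal C}=\mathcal M^\star\}\to1$.

Let $k=\lceil m^{4/5}\rceil$. The range of the $k$ smallest $Y_i$ is $(r-1/\sqrt5+o_{\mathbb P}(1))\ell$. The critical range for $k$ alternatives is $(4/\sqrt5+o(1))\ell$. If $r<\sqrt5$, the range test on these $k$ alternatives does not reject, with probability tending to one. The elimination then stops with at least $k$ alternatives left. QED

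## References

"Adapting to effective multiplicity in the winner's curse problem" (2026). arXiv:2612.38403.

Ball, K. (1997). "An elementary introduction to modern convex geometry", in *Flavors of Geometry*, Cambridge University Press, pp. 1–58.

Bednorz, W. (2006). "A theorem on majorizing measures", *The Annals of Probability*, Vol. 34, pp. 1771–1781.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*, Oxford University Press.

Butucea, C., Ndaoud, M., Stepanova, N. A., and Tsybakov, A. B. (2018). "Variable selection with Hamming loss", *The Annals of Statistics*, Vol. 46, pp. 1837–1875.

Clarkson, K. L. and Shor, P. W. (1989). "Applications of random sampling in computational geometry, II", *Discrete & Computational Geometry*, Vol. 4, pp. 387–421.

Goldwasser, J., Fithian, W., and Hooker, G. (2025). "Gaussian rank verification", arXiv:2501.14142.

Gordon, Y. (1985). "Some inequalities for Gaussian processes and applications", *Israel Journal of Mathematics*, Vol. 50, pp. 265–289.

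Gutmann, S. and Maymin, Z. (1987). "Is the selected population the best?", *The Annals of Statistics*, Vol. 15, pp. 456–461.

Hansen, P. R., Lunde, A., and Nason, J. M. (2011). "The Model Confidence Set", *Econometrica*, Vol. 79, pp. 453–497.

Hung, K. and Fithian, W. (2019). "Rank verification for exponential families", *The Annals of Statistics*, Vol. 47, pp. 758–782.

Kim, I. and Ramdas, A. (2025). "Locally minimax optimal and dimension-agnostic discrete argmin inference", arXiv:2503.21639.

Kleywegt, A. J., Shapiro, A., and Homem-de-Mello, T. (2002). "The sample average approximation method for stochastic discrete optimization", *SIAM Journal on Optimization*, Vol. 12, pp. 479–502.

Koltchinskii, V. (2006). "Local Rademacher complexities and oracle inequalities in risk minimization", *The Annals of Statistics*, Vol. 34, pp. 2593–2656.

Leighton, T. and Rao, S. (1999). "Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms", *Journal of the ACM*, Vol. 46, pp. 787–832.

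Martinoli, M., Seri, R., and Tonati, S. (2026). "Confidence Sets for the Sample Average Approximation of Stochastic Discrete Optimization Problems", LEM Working Paper 2026/09.

Sood, A. (2025). "Powerful rank verification for multivariate Gaussian data with any covariance structure", arXiv:2503.01065.

Zrnic, T. and Fithian, W. (2022). "Locally simultaneous inference", arXiv:2212.09009.

— (2024). "A flexible defense against the winner's curse", arXiv:2411.18569.
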